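# A short convergence proof for a conjugate gradient method for impulse noise removal

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Wu and Ji proved that their modified conjugate gradient (MCG) method, with an Armijo-type line search, satisfies $\liminf\|g_k\|=0$ when the initial level set is bounded and the gradient is Lipschitz continuous on it. We give a short self-contained proof of a stronger statement: if the objective is differentiable, its gradient is continuous on that level set, and the iterates are bounded, then $\lim\|g_k\|=0$. Near a nonstationary cluster point the search direction would tend to the steepest descent direction, and one fixed trial step of the line search would then give a contradiction. As a consequence, the convergence result for impulse noise removal holds for every even, convex, continuously differentiable potential that is strictly increasing in the absolute value of its argument, with no Lipschitz assumption.

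**KEYWORDS:** conjugate gradient method, Armijo-type line search, global convergence, two-phase method

**MSC2010:** 90C30 65K05

## INTRODUCTION

Impulse noise destroys some pixels of an image and leaves the others intact. The two-phase method of Chan et al [1] exploits this by first marking the suspect pixels with a median-type filter and then recomputing only those pixels. Let $\mathscr A=\{1,\dots,M\}\times\{1,\dots,N\}$ be the pixel grid, $\mathscr N\subset\mathscr A$ the set of marked pixels, and $z_{m,n}$ the observed values. Write $\mathscr V_{i,j}$ for the set of horizontal and vertical neighbours of $(i,j)$ in $\mathscr A$. In the smooth version of the method [2, 3], the second phase minimizes

$$
\mathscr F(u)=\sum_{(i,j)\in\mathscr N}\Bigg\{\sum_{(m,n)\in\mathscr V_{i,j}\setminus\mathscr N}\varphi(u_{i,j}-z_{m,n})+\frac12\sum_{(m,n)\in\mathscr V_{i,j}\cap\mathscr N}\varphi(u_{i,j}-u_{m,n})\Bigg\}\tag{1}
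$$

over $u\in\mathbb R^{\mathscr N}$, where $\varphi$ is an edge-preserving potential.

Cai et al [3] applied conjugate gradient methods to (1), and Liu and Li [4] applied a spectral gradient method. Wu and Ji [5] obtained the MCG method by modifying the parameter of Hager and Zhang [6]. Their main theorem concerns a general smooth function $f$ with gradient $g$. It states that $\liminf\|g_k\|=0$ if the initial level set is bounded and $g$ is Lipschitz continuous on it. Their proof establishes sufficient descent, shows that the steps vanish, bounds the step-sizes from above, and uses the Lipschitz constant to bound the directions. It then refers to Ref. 4 for the rest of the argument. The usual way to finish such a proof is to apply the mean value theorem to the last rejected trial step, deduce a lower bound on the step-size, and sum the decreases; see, for example, Ref. 7.

In this paper we replace the global bounds on the step-sizes and directions, and the analysis of rejected steps, by one passage to the limit. The descent inequality that we need is that of Hager and Zhang [6], as adapted in Ref. 5, and we reprove it. The other two ideas are also classical.

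- Some conjugate gradient formulas revert to steepest descent after a small step. This was observed by Powell [8] and formalized by Gilbert and Nocedal [9]. Zhang et al [10] used vanishing steps to bound the directions of a related method under an Armijo-type search.
- A descent method cannot accumulate at a point near which it makes uniform progress. This principle underlies the convergence theory of Polak [11].

Our contribution is the observation that, for the MCG method, these ideas already give a complete proof, in which no Lipschitz constant appears. For a different conjugate gradient method with a Wolfe line search, convergence without a Lipschitz gradient was obtained by Li et al [12].

## ALGORITHM AND ITS GLOBAL CONVERGENCE

Let $f:\mathbb R^n\to\mathbb R$ be differentiable. Put $g=\nabla f$, $g_k=g(x_k)$, and $\Gamma=\{x\mid f(x)\leqslant f(x_0)\}$. We first recall the method of Ref. 5 together with its line search.

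**Algorithm 1 (MCG)**

Step 1: Choose $x_0\in\mathbb R^n$, $\rho,\delta\in(0,1)$, $\tau>0$, and $t>1/4$. Start with $k=0$.

Step 2: Terminate if $g_k=0$.

Step 3: Take $d_0=-g_0$. For $k\geqslant1$, take $d_k=-g_k+\beta_kd_{k-1}$, where $y_{k-1}=g_k-g_{k-1}$ and

$$
\beta_k=\frac{g_k^{\mathrm T}y_{k-1}}{d_{k-1}^{\mathrm T}\gamma_{k-1}}-\frac{t\|y_{k-1}\|^2\,g_k^{\mathrm T}d_{k-1}}{(d_{k-1}^{\mathrm T}\gamma_{k-1})^2},\qquad
\gamma_{k-1}=y_{k-1}+\Big(1+\max\Big\{0,-\frac{d_{k-1}^{\mathrm T}y_{k-1}}{\|d_{k-1}\|^2}\Big\}\Big)d_{k-1}.
$$

Step 4: Among the trial steps $a_{k,i}=\rho^i\tau|g_k^{\mathrm T}d_k|/\|d_k\|^2$, $i=0,1,2,\dots$, let $\alpha_k$ be the largest $a$ satisfying

$$
f(x_k+ad_k)\leqslant f(x_k)-\delta a^2\|d_k\|^2.\tag{2}
$$

Step 5: Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 2.

We consider infinite runs, so $g_k\neq0$ for all $k$. The test $\|g_k\|\leqslant\varepsilon$ used in Ref. 5 only truncates the run. Write $c=1-1/(4t)\in(0,1)$.

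**Lemma 1** *Let $k\geqslant1$ and $d_{k-1}\neq0$, and put $\theta_k=\|y_{k-1}\|/\|d_{k-1}\|$. Then*

$$
\|d_k+g_k\|\leqslant(\theta_k+t\theta_k^2)\|g_k\|,\qquad g_k^{\mathrm T}d_k\leqslant-c\|g_k\|^2.\tag{3}
$$

*Proof:* Since $d_{k-1}^{\mathrm T}\gamma_{k-1}=\|d_{k-1}\|^2+\max\{d_{k-1}^{\mathrm T}y_{k-1},0\}$, the vector $w=d_{k-1}/(d_{k-1}^{\mathrm T}\gamma_{k-1})$ satisfies $\|w\|\leqslant1/\|d_{k-1}\|$. Step 3 reads

$$
d_k+g_k=(g_k^{\mathrm T}y_{k-1})\,w-t\|y_{k-1}\|^2(g_k^{\mathrm T}w)\,w.
$$

Taking norms gives the first inequality. Taking the inner product with $g_k$, and writing $\xi=\|y_{k-1}\|\,|g_k^{\mathrm T}w|$, gives the second:

$$
g_k^{\mathrm T}d_k+\|g_k\|^2\leqslant\|g_k\|\xi-t\xi^2\leqslant\frac{\|g_k\|^2}{4t}.\qquad\square
$$

The second inequality in (3) also holds for $k=0$. By induction and the Cauchy–Schwarz inequality, every $d_k$ is therefore a descent direction with

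$$
\|d_k\|\geqslant c\|g_k\|>0.\tag{4}
$$

In particular, (2) holds for all small $a>0$, and the algorithm is well defined.

**Theorem 1** *Let $f$ be differentiable, and let the restriction of $g$ to $\Gamma$ be continuous. If the MCG sequence $\{x_k\}$ is bounded, in particular if $\Gamma$ is bounded, then*

$$
\lim_{k\to\infty}\|g_k\|=0.
$$

*Proof:* By (2), the values $f(x_k)$ decrease, so the iterates lie in the closed set $\Gamma$. These values are bounded below because $f$ is continuous and $\{x_k\}$ is bounded. Hence

$$
\delta\|x_{k+1}-x_k\|^2\leqslant f(x_k)-f(x_{k+1})\to0.\tag{5}
$$

If the conclusion fails, some subsequence of $\{x_k\}$ converges to a point $x^*\in\Gamma$ with $g^*=g(x^*)\neq0$. All limits in $k$ below are taken along this subsequence.

By (5), $x_{k-1}\to x^*$ as well, so both $g_k$ and $g_{k-1}$ tend to $g^*$. Then (4) gives

$$
\theta_k\leqslant\frac{\|g_k-g_{k-1}\|}{c\|g_{k-1}\|}\to0,
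$$

and (3) gives $d_k\to-g^*$. Consequently $a_{k,i}\to\rho^i\tau$ for each fixed $i$.

Since $f(x^*-ag^*)=f(x^*)-a\|g^*\|^2+o(a)$ as $a\to0$, we can fix $i$ so that $a=\rho^i\tau$ satisfies

$$
f(x^*-ag^*)<f(x^*)-\delta a^2\|g^*\|^2.
$$

This inequality is strict and $f$ is continuous, so $a_{k,i}$ satisfies (2) for all large $k$ in the subsequence. Step 4 takes the largest admissible trial step, and thus

$$
\|x_{k+1}-x_k\|\geqslant a_{k,i}\|d_k\|\to a\|g^*\|>0.
$$

This contradicts (5). $\square$

A Lipschitz function on $\Gamma$ is continuous on $\Gamma$, so Theorem 1 contains Theorem 1 of Ref. 5 for the whole range of parameters. The proof uses $g$ only at points of $\Gamma$. A mean value argument would need extra care here, because the segment from $x_k$ to a rejected trial point may leave $\Gamma$.

We now return to (1). The next result contains Theorem 2 of Ref. 5 and drops its Lipschitz hypothesis. For instance, it applies to $\varphi(s)=|s|^p$ with $1<p<2$.

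**Theorem 2** *Let $\varphi:\mathbb R\to\mathbb R$ be even, convex, continuously differentiable, and strictly increasing in the absolute value of its argument. Then the MCG method applied to $\mathscr F$ either terminates at a global minimizer, or generates a bounded sequence $\{u_k\}$ all of whose cluster points are global minimizers.*

*Proof:* The function $\mathscr F$ is convex and continuously differentiable, so its stationary points are global minimizers. By Theorem 1, it suffices to prove that an infinite sequence $\{u_k\}$ is bounded.

The assumptions imply that $\varphi\geqslant\varphi(0)$ and that $\varphi(s)\to\infty$ as $|s|\to\infty$. Since $\mathscr F(u_k)\leqslant\mathscr F(u_0)$, every difference appearing in (1) is bounded uniformly in $k$. Extend $u_k$ to $\mathscr A$ by the observed values outside $\mathscr N$. The grid is finite and connected, so the difference between any two pixel values is bounded uniformly in $k$.

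If $\mathscr N\neq\mathscr A$, at least one pixel value is fixed, and boundedness follows. If $\mathscr N=\mathscr A$, then $\mathscr F$ is unchanged when a constant is added to all pixels. The coordinates of every gradient, and hence of every $d_k$, then sum to zero. Thus the mean of $u_k$ is fixed, and boundedness again follows. $\square$

## CONCLUSIONS

The global convergence of the MCG method follows from the two inequalities in (3) and one limiting argument. For a differentiable objective whose gradient is continuous on a bounded initial level set, the whole gradient sequence tends to zero. The argument is qualitative and gives no rate of convergence. The algorithm is unchanged, and we refer to Ref. 5 for its numerical performance.

## REFERENCES

1. Chan RH, Ho CW, Nikolova M (2005) Salt-and-pepper noise removal by median-type noise detectors and detail-preserving regularization. *IEEE Trans Image Process* **14**, 1479–85.
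2. Cai JF, Chan RH, Di Fiore C (2007) Minimization of a detail-preserving regularization functional for impulse noise removal. *J Math Imaging Vis* **29**, 79–91.
3. Cai JF, Chan RH, Morini B (2007) Minimization of an edge-preserving regularization functional by conjugate gradient type methods. In: Tai XC, Lie KA, Chan TF, Osher S (eds) *Image Processing Based on Partial Differential Equations*, Springer, Berlin, pp 109–22.
4. Liu JK, Li SJ (2015) Spectral gradient method for impulse noise removal. *Optim Lett* **9**, 1341–51.
5. Wu X, Ji Y (2019) An iterative method for impulse noise removal. *ScienceAsia* **45**, 92–7.
6. Hager WW, Zhang H (2005) A new conjugate gradient method with guaranteed descent and an efficient line search. *SIAM J Optim* **16**, 170–92.
7. Kamandi A, Amini K (2019) A globally convergent gradient-like method based on the Armijo line search. arXiv:1904.06321.
8. Powell MJD (1977) Restart procedures for the conjugate gradient method. *Math Program* **12**, 241–54.
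9. Gilbert JC, Nocedal J (1992) Global convergence properties of conjugate gradient methods for optimization. *SIAM J Optim* **2**, 21–42.
10. Zhang L, Zhou W, Li DH (2006) A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence. *IMA J Numer Anal* **26**, 629–40.
11. Polak E (1971) *Computational Methods in Optimization: A Unified Approach*, Academic Press, New York.
12. Li B, Ni T, Zhang Z (2022) A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient. arXiv:2204.07930.
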